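# A Short Proof of the Generalization Bounds for Hierarchical Bayesian Few-Shot Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two generalization bounds of Kim and Hospedales for their Normal-Inverse-Wishart meta learner. The harder of the two is a Hellinger oracle inequality for neural network regression. Its objective is untempered, and such objectives are usually analysed with hypothesis tests or a cover of the model class. We use neither. The standard argument already compares the learned posterior with a narrow Gaussian centred at the best network. We apply that comparison a second time, centred at a draw from the learned posterior itself. The training losses nearly cancel, which bounds the KL term, and Jensen's inequality finishes the proof. The resulting constants are explicit.

## 1. Introduction

Hierarchical Bayesian meta learning fits a prior shared across tasks together with a posterior for each task. Kim and Hospedales [1] do this by variational inference and state two guarantees. Their Theorem 4.1 bounds the test loss by the optimal objective value. Their Theorem 4.2, given in full as their Theorem A.2, bounds the Hellinger distance to the true regression model. Their proofs import three results: the PAC-Bayes-λ inequality [2], a test-based theorem of Pati et al. [3], and an estimate of Bai et al. [4].

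The difficulty in the second theorem is a factor of two. A change of measure bounds the Hellinger risk by *excess training loss + 2·KL*, whereas the algorithm minimizes *training loss + KL*. We close this gap by showing that the KL term is small on its own. This adapts an observation of Huggins and Tenenbaum [6] about exact posteriors (Sec. 5).

Our contributions are: (i) a proof of both bounds from two elementary lemmas, with no tests, sieves or covers; (ii) explicit constants, valid for every sample size and for approximate minimizers; (iii) examples showing that two conditions left implicit in [1], on the range of the loss and on the inputs, cannot simply be omitted.

## 2. Problem Setup

An episode $i$ consists of a task $\mathcal T_i\sim p(\mathcal T)$ and a set $D_i$ of $n$ independent pairs $(x,y)\sim\mathcal T_i$. The weights $\theta\in\mathbb R^G$ have training loss $l_i(\theta)=-\sum_{(x,y)\in D_i}\log p(y|x,\theta)$. Their conditional prior is $p(\theta|\phi)=\mathcal N(\theta;\mu,\Sigma)$, where $\phi=(\mu,\Sigma)$. Unmarked norms are Euclidean, and all maps are taken to be measurable.

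**Variational objective.** A posterior $q$ consists of a distribution $q(\phi)$ common to all episodes and a density $q_i(\theta)$ determined by $D_i$. The symbol $\mathbb E$ averages over the task, its data, and $\theta_i\sim q_i$. The objective of [1, Eq. (9)] is
$$
J=U+K,\qquad U=\mathbb E\,l_i(\theta_i),\qquad K=\mathbb E\,\mathbb E_{q(\phi)}\mathrm{KL}\big(q_i\,\|\,p(\cdot|\phi)\big).
$$
Let $\epsilon^*$ be its infimum over Gaussian $q_i$ and Normal-Inverse-Wishart (NIW) distributions $q(\phi)=\mathcal N(\mu;m_0,l_0^{-1}\Sigma)\,\mathcal{IW}(\Sigma;V_0,n_0)$ with $V_0$ diagonal. Each episode has its own Gaussian, so
$$
\epsilon^*=\inf_{q(\phi)}\ \mathbb E\ \inf_{m,V}\Big\{\mathbb E_{\mathcal N(m,V)}l_i+\mathbb E_{q(\phi)}\mathrm{KL}\big(\mathcal N(m,V)\,\|\,p(\cdot|\phi)\big)\Big\}.\tag{1}
$$

We call any posterior with $J\le\epsilon^*+\gamma$, where $\gamma\ge0$, *$\gamma$-optimal*. The case $\gamma=0$ covers the optimal solution of [1], including its limiting choice $l_0=\infty$.

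The average over infinitely many episodes in [1] includes their data. The quantities to be bounded are therefore deterministic, and our inequalities need no failure probability.

**Regression model.** For the second theorem we follow [1, Sec. A.2]. We have $x\in\mathbb R^{S_x}$, $y\in\mathbb R^{S_y}$, and
$$
P^i(y|x)=\mathcal N(y;f^i(x),\sigma^2I),\qquad P_\theta(y|x)=\mathcal N(y;f_\theta(x),\sigma^2I).
$$
Here $f_\theta$ is a multilayer perceptron with $L\ge1$ hidden layers of width $M$ and 1-Lipschitz activations. In particular, $M,S_x,S_y,L+1\le G$. In this model we drop the additive constant in the loss, which shifts $J$ and $\epsilon^*$ equally:
$$
l_i(\theta)=\frac1{2\sigma^2}\sum_{(x,y)\in D_i}\|y-f_\theta(x)\|^2 .
$$
The expected squared Hellinger distance is
$$
d^2(P_\theta,P^i)=1-\mathbb E_{(x,y)\sim\mathcal T_i}\sqrt{P_\theta(y|x)/P^i(y|x)} .
$$
Let $\Theta=[-B,B]^G$. Let $\theta_i^*$ attain $\lambda_i^*=\min_{\theta\in\Theta}\sup_x\|f_\theta(x)-f^i(x)\|^2$, and put $\lambda^*=\mathbb E\lambda_i^*$.

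The proof in [1] inherits inputs in $[-1,1]^{S_x}$ from [4]. We need only a second moment. Fix $c\ge\max(1,B,1/\sigma)$ such that $\mathbb E\|x\|^2\le c^2S_x$ and every activation $\psi$ has $|\psi(0)|\le c$. Set
$$
H=3c\sqrt G,\qquad \kappa=G\log\big(nH^{2L+7}\big).
$$

**Bounded weights.** The analysis in [1] assumes $\theta\in\Theta$, although Gaussians have full support. We accept either of two forms of this assumption.

> **(W)** Either the network clips its weights to $\Theta$ before use, or $\mathbb E\|\theta_i\|^2\le c^2G$.

The first form places no condition on $q$. The second is weaker than $\theta_i\in\Theta$. Appendix C also covers truncated Gaussians and constraints on the variational parameters.

## 3. Main Approach

**Change of measure.** The first lemma is the in-expectation form of Zhang's inequality [5, Theorem 2.1], written for a hierarchical prior.

**Lemma 3.1.** *Let $g_i(\theta,x,y)$ be a function determined by the task $\mathcal T_i$. Suppose that*
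$$
\Delta_i(\theta):=1-\mathbb E_{(x,y)\sim\mathcal T_i}e^{-g_i(\theta,x,y)}\in[0,1]
$$
*and that $\Gamma:=\sum_{(x,y)\in D_i}g_i(\theta_i,x,y)$ is integrable. Then*
$$
n\,\mathbb E\Delta_i(\theta_i)\le\mathbb E\Gamma+K .
$$

*Proof.* Assume $K<\infty$. Draw $\phi\sim q(\phi)$ independently of everything else, and put
$$
X=\frac{p(\theta_i|\phi)}{q_i(\theta_i)}\,e^{n\Delta_i(\theta_i)-\Gamma}.
$$
Integrating over $\theta_i$ cancels $q_i$. Integrating next over the $n$ independent data points gives
$$
\mathbb EX\le\mathbb E\int p(\theta|\phi)\Big(e^{\Delta_i(\theta)}\big(1-\Delta_i(\theta)\big)\Big)^n d\theta\le1 .
$$
Jensen's inequality gives $\mathbb E\log X\le0$, which is the claim. ∎

**Gaussian comparison.** The second lemma comes from inserting a narrow Gaussian centred at $w$ into (1). Appendix B contains the computation.

**Lemma 3.2.** *In the regression model, with or without clipping, let $w$ be any random vector with $\mathbb E\|w\|^2\le c^2G$. It may depend on the task and on $D_i$. Then*
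$$
\epsilon^*\le\Big(1+\frac1n\Big)\mathbb E\,l_i(w)+\kappa .
$$

### 3.1. Interpretation

Lemma 3.2 says that the variational family can nearly match the training loss of any weights at a price of $\kappa$. The usual choice $w=\theta_i^*$ shows that the objective is small. The choice $w=\theta_i$ shows that an optimal posterior has no reason to pay much more than $\kappa$ in KL:
$$
U+K\le\Big(1+\frac1n\Big)U+\kappa,\qquad\text{so}\qquad K\le\frac Un+\kappa .
$$
This line takes the place of the testing or covering argument.

## 4. Theoretical Analysis

**Generalization error bounds.** The theorems are numbered as in [1] and proved in Appendix A. The first assumes a loss in $[0,1]$, which is the hypothesis of the PAC-Bayes-λ inequality invoked in [1]. Without a condition on the loss, the statement is false (Appendix C).

**Theorem 4.1 (PAC-Bayes bound).** *Suppose $-\log p(y|x,\theta)\in[0,1]$, and let $R_i(\theta)=\mathbb E_{(x,y)\sim\mathcal T_i}[-\log p(y|x,\theta)]$. Every posterior satisfies*
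$$
\mathbb E\,R_i(\theta_i)\le\frac e{e-1}\cdot\frac Jn .
$$
*In particular, an optimal posterior satisfies $\mathbb E\,R_i(\theta_i)\le2\epsilon^*/n$.*

**Theorem 4.2 (Regression bound).** *In the regression model, for all $n\ge1$, every $\gamma$-optimal posterior satisfying* (W) *obeys*
$$
\mathbb E\,d^2(P_{\theta_i},P^i)\le\frac{\lambda^*}{\sigma^2}+\frac{2(\kappa+\gamma)}n .\tag{2}
$$

**Recovering the original rate.** For an optimal posterior, the bound stated in [1] is
$$
\mathbb E\,d^2(P_{\theta_i},P^i)\le\frac{C_0}n+C_1\epsilon_n^2+C_2(r_n+\lambda^*),\tag{3}
$$
where
$$
r_n=\frac Gn\Big((L+1)\log M+\log\big(S_x\sqrt{n/G}\big)\Big),\qquad \epsilon_n=\sqrt{r_n}\,\log^\delta n,\qquad\delta>1 .
$$
The definition of $\epsilon_n$ presupposes $r_n\ge0$. Since $G\log n\le2nr_n+G\log G$, inequality (2) with $\gamma=0$ implies (3) with
$$
C_0=2G\log\big(GH^{2L+7}\big),\qquad C_1=0,\qquad C_2=\max(4,\sigma^{-2}).
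$$
For a fixed network, this removes the term $\epsilon_n^2$.

The constants can also be made independent of the network size. Suppose $M\ge2$ and $n\ge G$. Then $\log H\le\frac32\log(3c)\log n$, so $\kappa\le8(L+1)G\log(3c)\log n$. Also $nr_n\ge(L+1)G\log2$. Hence (3) holds with $C_0=0$, $C_1=24\log(3c)$ and $C_2=\sigma^{-2}$.

## 5. Related Work

The routes to bounds such as (3) share two steps: a change of measure, and an upper bound on the optimal objective from a well-chosen competitor. They differ in what they add to handle an untempered likelihood.

| Argument | Additional ingredient |
|---|---|
| Kim and Hospedales [1], through [3] | Tests with exponentially small errors |
| Bai et al. [4] | Tests on a sieve, and control outside the sieve |
| Zhang [5, Corollary 3.3] | An upper-bracketing cover, used to bound the empirical objective from below |
| This paper | None; the competitor bound is used twice |

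Zhang's is the shortest earlier route that we know. Alquier and Ridgway [9] and Chérief-Abdellatif [10] need only the two shared steps, but they temper the likelihood and so analyse a different objective.

The closest precedent for our key step is due to Huggins and Tenenbaum [6, Sec. 3]. They bound the KL divergence of an exact posterior from a fixed prior by the regret against the empirical risk minimizer, and deduce square-root PAC-Bayes bounds for bounded losses. Earlier, Walker and Hjort [8] used the maximum likelihood estimator to pass from the square-root likelihood to consistency of the ordinary posterior. Grünwald and Mehta [11] develop the connection between regret and risk in general.

Lemma 3.2 is a regret bound in the style of Kakade and Ng [7], and layerwise perturbation estimates for Gaussian competitors appear in [4, 10]. What we add is the comparison at a posterior draw, for a variational posterior with a learned prior, and its use to obtain (2). Comparing at a draw requires no empirical risk minimizer and allows posteriors of unbounded support.

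## 6. Conclusion

Both bounds of [1] follow from one change of measure and one Gaussian computation. Once the centre of the Gaussian may depend on the data, the estimate that bounds the objective also bounds its KL term.

# Appendix

**Table of Contents**

- Proofs of the Two Bounds (Sec. A)
- Derivation of Lemma 3.2 (Sec. B)
- Remarks on the Hypotheses (Sec. C, not needed for the proofs)

## A. Proofs of the Two Bounds

### A.1. Proof of Theorem 4.1

Apply Lemma 3.1 with $g_i=-\log p(y|x,\theta)$, so that $\mathbb E\Gamma+K=J$. By concavity, $1-e^{-u}\ge(1-e^{-1})u$ on $[0,1]$. Hence $\Delta_i\ge(1-e^{-1})R_i$, which gives the first claim. The second follows from $e/(e-1)<2$. ∎

### A.2. Proof of Theorem 4.2

We may assume $\lambda^*<\infty$. Write $\Lambda=S_y+\lambda^*/\sigma^2$ and $\kappa'=\kappa+\gamma$.

First apply Lemma 3.2 with $w=\theta_i^*$. This vector depends only on the task, so $\mathbb E\,l_i(\theta_i^*)\le n\Lambda/2$. Therefore
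$$
J\le\frac{n+1}2\Lambda+\kappa'.\tag{4}
$$
In particular, the nonnegative quantities $U$ and $K$ are finite.

Next apply Lemma 3.2 with $w=\theta_i$, or with its clipped version if the network clips. This is allowed by (W), and $\mathbb E\,l_i(w)=U$. We obtain $U+K\le(1+1/n)U+\kappa'$, so
$$
K\le J/n+\kappa'.\tag{5}
$$

Finally apply Lemma 3.1 with $g_i=\frac12\log\big(P^i(y|x)/P_\theta(y|x)\big)$. Here $\Delta_i(\theta)=d^2(P_\theta,P^i)$ and $2\,\mathbb E\Gamma=U-nS_y/2$. Using (5), then (4) and $(n+1)^2/n\le n+3$, we get
$$
\begin{aligned}
2n\,\mathbb E\,d^2(P_{\theta_i},P^i)
&\le J+K-\frac{nS_y}2\\
&\le\Big(1+\frac1n\Big)J+\kappa'-\frac{nS_y}2\\
&\le\frac{n+3}2\cdot\frac{\lambda^*}{\sigma^2}+\frac32S_y+3\kappa'.
\end{aligned}
$$
Since $n+3\le4n$ and $\frac32S_y\le\frac32G\le\kappa$, this proves (2). ∎

## B. Derivation of Lemma 3.2

In (1), choose the NIW parameters $m_0=0$, $l_0=1$, $n_0=2G+2$ and $V_0=n_0c^2I$. For each realization of the episode and of $w$, bound the inner infimum by its value at $\mathcal N(w,s^2I)$, where
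$$
s=\frac1{nH^{L+4}(1+\|w\|)^{L+1}}\le1 .
$$
We estimate the resulting loss and KL terms.

**Perturbing the network.** Put $a(x)=1+c\sqrt M+\|x\|$. For $w,v\in\mathbb R^G$ and $\rho=1+\|w\|+\|v\|$, we claim that
$$
\|f_{w+v}(x)-f_w(x)\|\le a(x)\,\|v\|\,\rho^{L+1}.\tag{6}
$$
Let $h_k$ and $h_k'$ be the outputs of layer $k$ under $w$ and $w+v$, with $h_0=h_0'=x$. Every weight matrix and bias of either network has norm at most $\rho-1$. Hence
$$
\begin{aligned}
1+\|h_k\|&\le a(x)+(\rho-1)(1+\|h_{k-1}\|),\\
\|h_k'-h_k\|&\le(\rho-1)\|h_{k-1}'-h_{k-1}\|+\|v\|(1+\|h_{k-1}\|).
\end{aligned}
$$
Induction gives $1+\|h_k\|\le a(x)\rho^k$ and $\|h_k'-h_k\|\le a(x)\|v\|\rho^k$. The case $k=L+1$ is (6). Clipping increases neither norms nor distances, so (6) also holds for the clipped network.

**The loss term.** Let $Z\sim\mathcal N(0,I_G)$ be independent of everything else. By (6) and the choice of $s$,
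$$
\|f_{w+sZ}(x)-f_w(x)\|\le\frac{a(x)(1+\|Z\|)^{L+2}}{nH^{L+4}} .
$$
The chi-square moment formula gives $\mathbb E\|Z\|^{2L+4}=\prod_{j=0}^{L+1}(G+2j)\le(3G)^{L+2}$. By Minkowski's inequality, $\mathbb E(1+\|Z\|)^{2L+4}\le H^{2L+4}$ and $\mathbb E\,a(x)^2\le H^2$. So at each training input,
$$
\mathbb E\|f_{w+sZ}(x)-f_w(x)\|^2\le\frac1{n^2H^2}\le\frac{\sigma^2}{n^2}.
$$
Applying $\|u+v\|^2\le(1+\frac1n)\|u\|^2+(1+n)\|v\|^2$ to each of the $n$ residuals yields
$$
\mathbb E\,l_i(w+sZ)\le\Big(1+\frac1n\Big)\mathbb E\,l_i(w)+1.\tag{7}
$$

**The KL term.** The inverse-Wishart moments are $\mathbb E\Sigma^{-1}=n_0V_0^{-1}=c^{-2}I$ and $\mathbb E\Sigma=V_0/(n_0-G-1)=2c^2I$. By concavity, $\mathbb E\log|\Sigma|\le G\log(2c^2)$. Averaging the Gaussian KL formula first over $\mu\sim\mathcal N(0,\Sigma)$ and then over $\Sigma$ gives
$$
\begin{aligned}
\mathbb E_{q(\phi)}\mathrm{KL}\big(\mathcal N(w,s^2I)\,\|\,p(\cdot|\phi)\big)
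&=\tfrac12\,\mathbb E_\Sigma\Big[\log\frac{|\Sigma|}{s^{2G}}+s^2\operatorname{Tr}\Sigma^{-1}+w^\top\Sigma^{-1}w\Big]\\
&\le G\log\frac{\sqrt2\,c}s+\frac{Gs^2+\|w\|^2}{2c^2}.
\end{aligned}\tag{8}
$$
We have $\mathbb E\log(1+\|w\|)\le\log(1+c\sqrt G)\le\log H$. The mean of (8) is therefore at most $G\log(\sqrt2\,c\,nH^{2L+5})+G$.

Adding the constant $1$ from (7) gives at most $G\log(\sqrt2\,e^2c\,nH^{2L+5})$. This is at most $\kappa$, because $\sqrt2\,e^2c<18c\le H^2$. ∎

## C. Remarks on the Hypotheses

**Theorem 4.1 needs a condition on the loss.** Take $G=n=1$ and a single task with $y$ uniform on $\{\pm1\}$. For $t\ge1$, let $p(y|\theta)=e^{-t}$ if $y\ne\operatorname{sign}\theta$, and $1-e^{-t}$ otherwise, with $\operatorname{sign}0=1$. Then $R_i(\theta)\ge t/2$ for every $\theta$.

The choice $q_i=\mathcal N(y,1/t)$ has $U\le2$ by Chebyshev's inequality. By (8) with $c=1$, it has $K\le1+\frac12\log(2t)$. Thus $2\epsilon^*\le6+\log(2t)$, which is less than $t/2$ at $t=20$.

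**Theorem 4.2 needs a condition on the inputs.** Let $\psi$ be 6-periodic, equal to $1$ on $[0,1]$ and to $-1$ on $[3,4]$, and linear in between. A task is $f^i(x)=\psi(ux)$, where $u=\sum_{k\ge1}2b_k4^{-k}$ for independent fair bits $b_k$. With $L=M=B=1$, we have $\lambda^*=0$.

Let $x=6\cdot4^{k-1}$ with probability $1/(k(k+1))$. At that input, $f^i(x)=(-1)^{b_k}$. Put $m=\lceil\sqrt{2n}\rceil$. The indices $k\ge m$ have total mass $1/m$, and each is absent from $D_i$ with probability at least $1/2$. At an absent index, any learner errs by at least $1$ with probability at least $1/2$. Hence
$$
\mathbb E\,d^2(P_{\theta_i},P^i)\ge\frac{1-e^{-1/(8\sigma^2)}}{4m},
$$
which contradicts (3) for large $n$.

**Constrained variational parameters.** Suppose boundedness is imposed by requiring $m_i\in\Theta$ and $V_i\preceq I$ in $q_i=\mathcal N(m_i,V_i)$. Then (W) holds once $c\ge B+1$. The competitor centred at $\theta_i^*$ is feasible, so a constrained optimum has $J\le(n+1)\Lambda/2+\kappa$.

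Lemma 3.1 with $g_i=\log(P^i/P_\theta)$ has $\Delta_i=0$ and gives $\epsilon^*\ge nS_y/2$. The constrained optimum is therefore $\gamma$-optimal with $\gamma=S_y/2+n\lambda^*/\sigma^2+\kappa$. By (2), its risk is at most $3\lambda^*/\sigma^2+5\kappa/n$, which again implies (3).

**Truncated Gaussians.** Suppose instead that $q_i$ and $p(\cdot|\phi)$ are Gaussians conditioned on $\Theta$. Lemma 3.1 is unchanged, and Lemma 3.2 is needed only for $w\in\Theta$. Take $c\ge1/B$, so that $s\le B$.

In Appendix B, each $Z_j$ is now independently conditioned on an interval containing $[0,1]$ or $[-1,0]$. This makes $|Z_j|$ stochastically smaller, so (7) persists. Each interval has probability above $1/3$, so the competitor has density at most $3^G(2\pi s^2)^{-G/2}$.

Truncation only increases the prior density on $\Theta$. The moments used in (8) therefore give $-\mathbb E_{q(\phi)}\log p(\theta|\phi)\le\frac G2\log(4\pi c^2)+G$ on $\Theta$. The KL term is then at most $G\log(3\sqrt2\,c/s)+G$, and (2) holds with $\kappa+G\log3$ in place of $\kappa$.
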